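# Backfilled Subspace Optimization for Online Representation Learning under Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When the optimal models of $T$ clients lie near a common $k$-dimensional subspace of $\mathbb R^d$, each client should need about $k$ samples rather than $d$. Efficient methods that realize this saving assume diverse tasks and restrict how covariates may differ between clients. This paper removes both requirements. Each client optimizes inside a shared subspace and backfills the orthogonal complement with one gradient, while the server keeps a full-dimensional state across subspace changes. The clients may have different, unknown, well-conditioned convex objectives and may be chosen adversarially. With $m\gtrsim k+\log(TB/\varepsilon)$ samples per client, models of norm at most $B$, and noise level $\sigma\le\varepsilon$, the cumulative squared error, clipped at $\varepsilon^2$ per client, is $\mathcal O(\sigma^2kT/m)+\widetilde{\mathcal O}(\varepsilon^2dk/m)$. Without noise, all but $\widetilde{\mathcal O}(dk/m)$ clients are solved to accuracy $\varepsilon$, with logarithmic dependence on $1/\varepsilon$. A lower bound matches both terms, the second up to a logarithm.

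## 1 Introduction

Shared representations underlie multi-task learning, lifelong learning and personalized federated learning. In the basic model, client $t$ holds $m\ll d$ samples and wants the minimizer $v_t\in\mathbb R^d$ of its own objective. The minimizers lie in an unknown subspace of dimension $k$. Counting parameters suggests that the system should spend about $dk$ samples on the subspace, after which each client should need only about $k$.

Heterogeneity obstructs this program in two ways. First, clients differ in curvature. In regression with covariates $a$ of covariance $\Sigma_t$, the moment $\mathbb E[ya]$ equals $\Sigma_tv_t$. These vectors need not lie in the shared subspace, and $m\ll d$ samples cannot identify $\Sigma_t$. Second, clients need not be diverse. Some directions may be weak, rare, or absent until late in the stream.

One line of work uses spectral estimators, often followed by alternating minimization [2–7]. These methods are efficient and tolerate few samples per client. Their guarantees deteriorate polynomially with the condition number of $[v_1,\dots,v_T]$. They also assume isotropic covariates, or place the low-rank assumption on the vectors $\Sigma_tv_t$.

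Another line allows more general clients at a higher price. It solves a rank-constrained nonconvex program [9, 12, 15], accepts the weaker rates of a convex relaxation [11, 12, 16], or draws at least $d$ samples from some clients [10, 13, 14].

This leaves the following question open. *Can an efficient algorithm reach the parameter-counting rate with $m\ll d$ samples at every client, when curvatures are unknown and client-specific, and nothing is assumed about task diversity or order?*

We answer it affirmatively, with an algorithm that resembles the SSF optimizer of Zhu, Huang, Xu and Li [1]. Both optimize only in an active subspace, backfill the orthogonal residual, and keep the accumulated state in the ambient space when the subspace changes. We make three contributions.

- We propose *Backfill-PCA*, a one-pass algorithm. Each client solves two low-dimensional convex problems and uploads one vector. The shared subspace is a leading eigenspace of the uploads, and no initialization phase is needed.

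- We prove a cumulative error bound for smooth, strongly convex client objectives chosen by an adaptive adversary (Theorem 1). It covers least squares and logistic regression under fourth-moment conditions, and minimizers that are only approximately low-rank. No diversity parameter appears.

- We prove a lower bound for all learners (Theorem 2). For bounded curvature ratio, Theorem 1 is optimal up to one logarithm. At high signal-to-noise ratio it is optimal up to a constant.

## 2 Related Work

We group earlier work by the difficulty it addresses: scarce local data, heterogeneous objectives, or sequential arrival.

### 2.1 Shared Representations with Few Samples per Task

Tripuraneni, Jin and Jordan [2] introduced a method-of-moments estimator for this model. Alternating methods refine such an initialization [3–5], and Ding, Du and Fang [8] give a recent near-optimal first-order method for the linear model. Niu, Su, Xu and Yang [7] obtain the optimal subspace estimation rate for well-represented tasks at constant noise level.

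For noiseless Gaussian measurements, Vaswani [6] requires
$$mT\gtrsim\kappa_V^4\mu^2(d+T)k\,\bigl(\kappa_V^4k+\log(1/\varepsilon)\bigr).$$
Here $\kappa_V$ is the condition number of the task matrix and $\mu$ is an incoherence parameter. She leaves reducing the dependence on $\kappa_V$ as an open question.

### 2.2 Covariate Shift and General Losses

Du et al. [9] and Zhang et al. [10] allow task-specific covariances but need at least order $d$ samples per task. Niu et al. [7] note that whitening is unavailable when $m\ll d$, and they model $\Sigma_tv_t$ as low-rank. Boursier et al. [11] analyze trace-norm regularization with scarce data.

The closest setting to ours is that of Even and Massoulié [12], who study general convex objectives with low-rank minimizers. They analyze an offline rank-constrained estimator, and a polynomial-time nuclear-norm relaxation with a weaker guarantee.

### 2.3 Lifelong Learning and Subspace Methods

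The lifelong learners of [13, 14] need no diversity, but they learn a task in the ambient space whenever the current representation fails. The learner of [15] calls a multi-task empirical risk minimization oracle. Online convex relaxations [16] are efficient but give slow rates.

SSF [1] minimizes a single federated objective in random subspaces. It retains the residual of its SCAFFOLD control variates [17], much as SEGA [18] retains that of its gradient estimate. Adding a back-projected residual to a fitted vector also occurs in the subspace tracker GROUSE [19].

### 2.4 Positioning of This Work

To our knowledge, no earlier efficient algorithm attains the parameter-counting rate in our setting. Our backfill step resembles that of SSF, from which it takes its name, but here the subspace must be learned. The residual is a gradient component, and the persistent state is a matrix.

The analysis is a perceptron-style argument. Its potential combines the matrix entropy used in online PCA [20, 21] with a log-determinant barrier. Mixing an entropy with a barrier is a device from bandit theory [22]. The new step is Lemma 4, where the barrier absorbs the whole interaction between the fitted and backfilled components.

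## 3 Methodology

### 3.1 Problem setup and motivation

Let $K=\{x\in\mathbb R^d:\|x\|\le B\}$. In round $t=1,\dots,T$, an adversary who has seen the past chooses a client with objective
$$F_t(x)=\mathbb E_{\xi\sim\mathcal D_t}f_t(x;\xi)$$
and minimizer $v_t\in K$. The client receives $m=3n$ fresh independent samples and must output a model.

The adversary also chooses a hidden comparator $u_t\in K$ before the samples are drawn. The only structural condition is that $u_1,\dots,u_T$ almost surely span a subspace of dimension at most $k$. The exactly low-rank case is $u_t=v_t$.

We clip each client's squared error at a level $\varepsilon^2$ chosen by the user. For $\varepsilon\ge2B$ the clipping has no effect. For small $\varepsilon$, the clipped sum controls the number of clients whose error exceeds $\varepsilon$. Some such clients are unavoidable, since a new direction cannot be learned from $m\ll d$ samples.

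### 3.2 Subspace fit and backfill mechanism

The server stores a positive semidefinite matrix $S_t\in\mathbb R^{d\times d}$. Its top $\ell$ eigenvectors span the active subspace $U_t$, with orthogonal projector $\Pi_t$.

The client splits its samples into three batches of size $n$, with empirical losses $\widehat F_t^{(1)},\widehat F_t^{(2)},\widehat F_t^{(3)}$. It fits a model inside $U_t$ and backfills the complement:
$$p_t\in\arg\min_{U_t\cap K}\widehat F^{(2)}_t,\qquad q_t=-(I-\Pi_t)\nabla\widehat F_t^{(3)}(p_t),\qquad z_t=p_t+q_t. \tag{1}$$
The first batch measures how well $U_t$ fits the client, which determines the weight given to $z_t$.

### 3.3 Algorithmic intuition

The vector $z_t$ is a biased and very noisy estimate of $v_t$. However, whatever the client's curvature, strong convexity makes $q_t$ positively correlated with the part of $v_t$ that $U_t$ misses. The analysis relies on this correlation and never needs $z_t$ to be unbiased.

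The full-dimensional state lets these weak signals accumulate. Suppose $S_t$ has $\ell$ eigenvalues above one, and all later clients have the loss $\frac12\|x-v\|^2$ with $v\perp U_t$. Each increment in Algorithm 1 is then orthogonal to $U_t$ and has norm at most one. Truncating the state to rank $\ell$ would erase every increment, and $v$ would never be learned.

### 3.4 Main algorithm

The constant $\kappa$ is defined in Section 4.1. Ties are broken by a fixed measurable rule.

> **Algorithm 1: Backfill-PCA**
>
> **Input:** working dimension $\ell$, batch size $n$, level $\varepsilon>0$, constant $\kappa$.
>
> Set $S_1=0$ and $b=26\kappa^2(1+d/n)$. For $t=1,\dots,T$:
>
> 1. **Subspace.** Let $U_t$ be the span of the top $\ell$ eigenvectors of $S_t$.
> 2. **Scale.** Set $\tau_t^2=\varepsilon^2+16\kappa\min_{U_t\cap K}\widehat F_t^{(1)}$.
> 3. **Fit and backfill.** Compute $p_t,q_t,z_t$ by (1). The client outputs $p_t$.
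> 4. **Weight.** Set $\omega_t=1/(b\tau_t^2)$ if $\|q_t\|^2\le b\tau_t^2$, and $\omega_t=0$ otherwise.
> 5. **State.** Set $S_{t+1}=S_t+\omega_tz_tz_t^\top$.

### 3.5 Complexity and practical trade-offs

**Computation.** A round uses two convex programs in $\ell$ variables, one minibatch gradient and one eigendecomposition. We treat these standard primitives as exact.

**Memory.** The server stores $d^2$ numbers and no client data.

**Communication.** A client downloads a $d\times\ell$ basis and uploads the vector $\sqrt{\omega_t}\,z_t$.

## 4 Theory

This section states the assumptions, proves four lemmas, and derives the main theorem, its corollaries and the lower bound. The letters $C$ and $c$ denote positive absolute constants.

### 4.1 Assumptions

The following hold for every client, with common parameters $\kappa\ge1$, $\sigma\ge0$ and $\delta\ge0$.

**Assumption 1 (Curvature).** On $K$, the losses $f_t(\cdot;\xi)$ are nonnegative, convex and differentiable. The objective $F_t$ is $1$-strongly convex on $K$ with $\kappa$-Lipschitz gradient, and $\nabla F_t(v_t)=0$.

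**Assumption 2 (Noise).** We have $F_t(v_t)\le\sigma^2$. For $x\in K$, the gradient $\nabla f_t(x;\xi)$ has mean $\nabla F_t(x)$ and covariance at most $(\sigma^2+\kappa^2\|x-v_t\|^2)I$.

**Assumption 3 (Curvature of a batch).** For each fixed subspace $W$ of dimension at most $\ell+1$, with probability at least $1-\delta$, the average of $n$ sample losses is $\frac12$-strongly convex on $W\cap K$.

Lemma 1 verifies these assumptions for the usual models. In Sections 4.4–4.8 the parameters satisfy
$$\varepsilon\ge\sigma,\qquad 24\kappa^2k\le\ell<d,\qquad n\ge2000\kappa^4\ell,\qquad \delta\le\frac{\varepsilon^2}{B^2T}. \tag{2}$$

### 4.2 Notation and spectral geometry

**Errors.** Let $x_t^*$ minimize $F_t$ over $U_t\cap K$, and define
$$D_t=\|x_t^*-v_t\|,\qquad \beta_t=\|v_t-u_t\|,\qquad N=\frac{\sigma^2\ell}{n}+B^2\delta .$$

**A soft projector.** The map $\psi(x)=\log x+1/(1-x)$ is an increasing bijection from $(0,1)$ onto $\mathbb R$. For the analysis only, set $X_t=\psi^{-1}(S_t-\lambda_tI)$, where $\lambda_t$ is the unique real number giving $\operatorname{tr}X_t=k$. Then
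$$0\prec X_t\prec I,\qquad S_t=\lambda_tI+\log X_t+(I-X_t)^{-1}. \tag{3}$$
The matrix $X_t$ has the eigenvectors of $S_t$, in the same order. It therefore preserves $U_t$ and $U_t^\perp$, and
$$q^\top X_tq\le(k/\ell)\|q\|^2\qquad\text{for all }q\perp U_t. \tag{4}$$

**Progress.** The quantity linking the lemmas is
$$\Gamma_t=2\langle q_t,u_t\rangle-\|p_t-u_t\|^2-2q_t^\top X_tq_t .$$

In Lemmas 1–3 we drop the index $t$ and condition on the past and on the adversary's current choice. Under this conditioning, $\tau$ is independent of $(p,q)$.

### 4.3 Generalized linear losses

**Lemma 1 (Verification of the Assumptions).** Let $\xi=(a,y)$, where $I\preceq\mathbb E aa^\top\preceq\kappa_0I$ and $\mathbb E\langle a,e\rangle^4\le h(\mathbb E\langle a,e\rangle^2)^2$ for all $e$. Let $\varphi(\cdot,y)\ge0$ be twice continuously differentiable with $0\le\varphi''\le1$. Suppose $\varphi''\ge\gamma_0>0$ on $[-R,R]$, where $R=B\sqrt{8h\kappa_0}$.

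Set $f(x;\xi)=c_0\varphi(\langle a,x\rangle,y)$ with $c_0=16h/\gamma_0$, and suppose $F$ has a stationary point $v\in K$. If $n\ge Ch^2(\ell+\log(1/\delta))$, then Assumptions 1–3 hold with
$$\kappa=c_0\kappa_0\sqrt{2h},\qquad \sigma^2\ge\max\bigl\{F(v),\ 2\|\mathbb E\nabla f(v;\xi)\nabla f(v;\xi)^\top\|\bigr\}.$$

*Proof.* **Step 1: Curvature.** For $x\in K$ and a unit vector $e$, let
$$A_{x,e}=\{a:|\langle a,x\rangle|\le R,\ \langle a,e\rangle^2\ge\tfrac12\}.$$
The Paley–Zygmund and Markov inequalities give $\mathbb P(A_{x,e})\ge\frac1{4h}-\frac1{8h}=\frac1{8h}$. Hence $1\le e^\top\nabla^2F(x)e\le c_0\kappa_0$.

For $x,e\in W$, the sets $A_{x,e}$ are a fixed Boolean combination of four halfspaces with normals in $W$. They form a class of VC dimension $\mathcal O(\ell)$. By the VC inequality [23], with probability at least $1-\delta$ all their empirical frequencies are within $C\sqrt{(\ell+\log(1/\delta))/n}\le\frac1{16h}$ of their probabilities. The empirical curvature on $W\cap K$ is then at least $\frac12$.

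**Step 2: Noise.** Since $\varphi'$ is $1$-Lipschitz, Cauchy–Schwarz gives
$$\mathbb E\langle\nabla f(x;\xi)-\nabla f(v;\xi),e\rangle^2\le c_0^2h\kappa_0^2\|x-v\|^2 .$$
Therefore $\mathbb E\langle\nabla f(x;\xi),e\rangle^2\le\sigma^2+\kappa^2\|x-v\|^2$. ∎

For least squares, $\gamma_0=1$ whatever the value of $B$, and noiseless labels give $\sigma=0$. For logistic regression, $\gamma_0$ depends on $R$. The distribution of $(a,y)$ may differ from client to client.

### 4.4 Local fit and scale bounds

**Lemma 2 (Local Fit and Scale).** Let $\bar q=-(I-\Pi)\nabla F(x^*)$ and $\eta=\|p-x^*\|$. Then:

1. **Correlation.** $\langle\bar q,v\rangle\ge D^2$ and $\|\bar q\|\le\kappa D$.
2. **Fit.** $\mathbb E\eta^2\le4N+4\kappa^2\ell D^2/n$ and $\mathbb E\|p-v\|^2\le3D^2+8N$.
3. **Scale.** $\mathbb E\tau^2\le\varepsilon^2+16\kappa\sigma^2+8\kappa^2D^2$ and $D^2\,\mathbb P(\tau<D)\le17\kappa N$.

*Proof.* **Step 1: Correlation.** The point $\Pi v$ belongs to $U\cap K$. Optimality of $x^*$ and strong convexity give
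$$\langle\bar q,v\rangle=\langle\nabla F(x^*),\Pi v-x^*\rangle+\langle\nabla F(x^*),x^*-v\rangle\ge0+D^2 .$$
Smoothness gives $\|\bar q\|\le\kappa D$.

**Step 2: Empirical minimizers.** Fix a subspace $W$ of dimension at most $\ell+1$. Let $x$ and $\hat x$ minimize $F$ and a batch loss $\widehat F$ over $W\cap K$, and let $G$ be the event of Assumption 3. On $G$, the two optimality conditions yield
$$\tfrac12\|\hat x-x\|^2\le\langle\nabla\widehat F(\hat x)-\nabla\widehat F(x),\hat x-x\rangle\le\langle\nabla F(x)-\nabla\widehat F(x),\hat x-x\rangle .$$
Only the component of the gradient error in $W$ contributes to the right side. By Assumption 2,
$$\mathbb E\bigl[\|\hat x-x\|^2\mathbf 1_G\bigr]\le\frac{4\dim W}{n}\bigl(\sigma^2+\kappa^2\|x-v\|^2\bigr). \tag{5}$$
Take $W=U$, and use $\eta\le2B$ off $G$. This proves the first fit bound. The second follows from $\|p-v\|^2\le2D^2+2\eta^2$ and (2).

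**Step 3: Scale.** We have $\mathbb E\min_{U\cap K}\widehat F^{(1)}\le F(x^*)\le\sigma^2+\kappa D^2/2$, which bounds $\mathbb E\tau^2$.

Let $s=\|v-\Pi v\|$. Since
$$D^2/2\le F(x^*)-F(v)\le F(\Pi v)-F(v)\le\kappa s^2/2,$$
we have $D^2\le\kappa s^2$. We may assume $s>0$.

Apply Step 2 to the first batch with $W=U+\operatorname{span}(v)$. The population minimizer is $v$; call the empirical minimizer $\hat v$. Suppose $G$ holds and $\|\hat v-v\|\le s/2$. Then every $x\in U\cap K$ satisfies
$$\widehat F^{(1)}(x)\ge\widehat F^{(1)}(\hat v)+\tfrac14\|x-\hat v\|^2\ge s^2/16,$$
so $\tau^2\ge\kappa s^2\ge D^2$. By (5) and Markov's inequality,
$$\mathbb P(\tau<D)\le\delta+\frac{16(\ell+1)\sigma^2}{ns^2}.$$
Multiply by $D^2\le\min\{4B^2,\kappa s^2\}$ and use $\ell\ge24$. ∎

### 4.5 One-round progress

**Lemma 3 (One-Round Progress).**
$$b\varepsilon^2\,\mathbb E[\omega\Gamma]\ \ge\ \frac{\min\{D^2,\varepsilon^2\}}{200\kappa^2}-230\kappa^2(N+\beta^2).$$

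*Proof.* **Step 1: Decomposition of the residual.** Write $q=\bar q+q'+q''$, where
$$q'=-(I-\Pi)\bigl(\nabla F(p)-\nabla F(x^*)\bigr),\qquad q''=-(I-\Pi)\bigl(\nabla\widehat F^{(3)}(p)-\nabla F(p)\bigr).$$
Then $\|q'\|\le\kappa\eta$, and $q''$ has mean zero given $p$. Put
$$\nu=\sigma^2+\kappa^2\mathbb E\|p-v\|^2\le\sigma^2+3\kappa^2D^2+8\kappa^2N. \tag{6}$$
Assumption 2 gives
$$\mathbb E q''q''^\top\preceq(\nu/n)I,\qquad \mathbb E\|q\|^2\le(1+d/n)\nu. \tag{7}$$

**Step 2: A pathwise lower bound.** The vector $(I-\Pi)u$ is fixed and has norm at most $D+\beta$. Let $e$ be a unit vector along it, chosen arbitrarily if it vanishes. Set
$$\zeta=|\langle q'',e\rangle|,\qquad w=\kappa\beta+\kappa\eta+\zeta .$$
Since $q'$ and $q''$ are orthogonal to $U$, Lemma 2 gives
$$2\langle q,u\rangle\ge2D^2-2\kappa D\beta-2(\kappa\eta+\zeta)(D+\beta)\ge2D^2-2wD-\tfrac12w^2 .$$
Also $\|p-u\|\le D+w$. Using $4wD\le\frac14D^2+16w^2$, we obtain
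$$2\langle q,u\rangle-\|p-u\|^2\ge D^2-4wD-\tfrac32w^2\ge\tfrac34D^2-\tfrac{35}2w^2 .$$
By (4) and $\ell\ge24\kappa^2k$,
$$2q^\top Xq\le\frac{6k}{\ell}\kappa^2(D^2+\eta^2)+6q''^\top Xq''\le\tfrac14(D^2+w^2)+6q''^\top Xq''.$$
Together these give
$$\Gamma\ge\tfrac12D^2-Y,\qquad Y:=18w^2+6q''^\top Xq''\ge0. \tag{8}$$

**Step 3: The mean of $Y$.** By (7) and $\operatorname{tr}X=k$,
$$\mathbb EY\le54\kappa^2\beta^2+54\kappa^2\mathbb E\eta^2+(54+6k)\nu/n .$$
Use $54+6k\le3\ell$, Lemma 2, (6) and (2). With $E:=220\kappa^2(N+\beta^2)$, this gives
$$\mathbb EY\le\frac{225\kappa^4\ell}{n}D^2+E\le\tfrac18D^2+E. \tag{9}$$

**Step 4: Acceptance of the update.** Condition on $\tau$, which does not change the law of $(p,q)$. If $\tau\ge D$, then (2), (6) and $\tau\ge\varepsilon$ give $\nu\le13\kappa^2\tau^2$. Hence $\mathbb E\|q\|^2\le b\tau^2/2$, and $\omega>0$ with conditional probability at least $\frac12$. By (8) and (9),
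$$b\,\mathbb E[\omega\Gamma\mid\tau]\ge\frac{D^2}{8\tau^2}\mathbf 1\{\tau\ge D\}-\frac{D^2}{8\varepsilon^2}\mathbf 1\{\tau<D\}-\frac E{\varepsilon^2}.$$

**Step 5: Averaging over the scale.** Let $\pi=\mathbb P(\tau<D)$. Cauchy–Schwarz and Lemma 2 give
$$\mathbb E\frac{\mathbf 1\{\tau\ge D\}}{\tau^2}\ge\frac{(1-\pi)^2}{\mathbb E\tau^2}\ge\frac1{25\kappa^2\max\{D^2,\varepsilon^2\}}-\frac{2\pi}{\varepsilon^2}.$$
Consequently,
$$b\varepsilon^2\,\mathbb E[\omega\Gamma]\ge\frac{\min\{D^2,\varepsilon^2\}}{200\kappa^2}-\tfrac38\pi D^2-E .$$
The bound $\pi D^2\le17\kappa N$ completes the proof. ∎

### 4.6 Control of the full-dimensional state

The next lemma is deterministic. It bounds the total progress of any run.

**Lemma 4 (Total Progress).** Let $S_1=0$ and $S_{t+1}=S_t+\omega_tz_tz_t^\top$, where
$$z_t=p_t+q_t,\qquad p_t\in U_t,\qquad q_t\perp U_t,\qquad \omega_t\ge0,\qquad \omega_t\|q_t\|^2\le1 .$$
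If $u_1,\dots,u_T$ lie in a subspace of dimension $k$, then
$$\sum_{t=1}^T\omega_t\Gamma_t\le k\log\bigl(\mathrm e\,d\,(2+\operatorname{tr}S_{T+1})\bigr).$$

*Proof.* Multiplying $p_t,q_t,u_t$ by $\sqrt{\omega_t}$, we may assume $\omega_t=1$ and $\|q_t\|\le1$. Define
$$\Phi(S)=\sup_{0\prec M\prec I,\ \operatorname{tr}M=k}\Bigl\{\langle S,M\rangle-\operatorname{tr}(M\log M-M)+\log\det(I-M)\Bigr\}.$$

**Step 1: Two variational inequalities.** For symmetric $H$, positive definite $W$ and $0\prec M\prec I$,
$$\langle H,M\rangle-\operatorname{tr}(M\log M-M)\le\operatorname{tr}\exp H, \tag{10}$$
$$\langle W,M\rangle+\log\det(I-M)\le\operatorname{tr}W-d-\log\det W. \tag{11}$$
The first is Klein's inequality, with equality at $M=\exp H$. The second is $\log\det Z\le\operatorname{tr}Z-d$ for $Z=W^{1/2}(I-M)W^{1/2}$, with equality at $I-M=W^{-1}$.

Fix a round, drop its index, and put $Q=I-X$. By (3), we may take $H=\log X$ and $W=Q^{-1}$, and both equalities hold at $M=X$. Thus
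$$\Phi(S)=\lambda k+k+\operatorname{tr}Q^{-1}-d-\log\det Q^{-1}. \tag{12}$$

**Step 2: Splitting the increment.** Write $zz^\top=qq^\top+A$, where $A=pp^\top+pq^\top+qp^\top$. Apply (10) with $H=\log X+qq^\top$, and (11) with
$$W=Q^{-1}+A=(Q^{-1}-qq^\top)+zz^\top .$$
This matrix is positive definite because $Q^{-1}\succ I\succeq qq^\top$. Subtracting (12) gives
$$\Phi(S+zz^\top)-\Phi(S)\le\bigl[\operatorname{tr}\exp(\log X+qq^\top)-k\bigr]+\operatorname{tr}A-\log\det(I+Q^{1/2}AQ^{1/2}).$$

**Step 3: The residual part.** The Golden–Thompson inequality states that $\operatorname{tr}\exp(H_1+H_2)\le\operatorname{tr}(\exp H_1\exp H_2)$ for symmetric matrices. Since $\|q\|\le1$, we also have $\exp(qq^\top)\preceq I+2qq^\top$. The bracket is therefore at most $2q^\top Xq$.

**Step 4: The interaction part.** Orthogonality of $p$ and $q$ gives $\operatorname{tr}A=\|p\|^2$. Since $Q$ preserves $U$ and $U^\perp$, the vectors $Q^{1/2}p$ and $Q^{1/2}q$ are also orthogonal. Let $\alpha$ and $\gamma\le1$ be their squared norms. Then
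$$\det(I+Q^{1/2}AQ^{1/2})=\det\begin{pmatrix}1+\alpha&\sqrt{\alpha\gamma}\\ \sqrt{\alpha\gamma}&1\end{pmatrix}=1+\alpha(1-\gamma)\ge1 .$$
However large $p_t$ is, we conclude that
$$\Phi(S_{t+1})-\Phi(S_t)\le\|p_t\|^2+2q_t^\top X_tq_t. \tag{13}$$

**Step 5: Boundary values.** At $S=0$ we have $X=(k/d)I$, so
$$\Phi(0)=k\log(d/k)+k+d\log(1-k/d)\le k\log d .$$
Let $\Pi^*$ project onto the $k$-dimensional subspace containing the $u_t$. Write $S=S_{T+1}$, and choose
$$M=(1-\rho)\Pi^*+\frac{\rho k}{d-k}(I-\Pi^*),\qquad \rho=\frac{k}{2k+\operatorname{tr}S}\le\frac12 .$$
Here $-\operatorname{tr}(M\log M-M)\ge k$. Since $d\ge2k$, we also have $\log\det(I-M)\ge k\log\rho-2\rho k$. Hence
$$\Phi(S)\ge\langle S,\Pi^*\rangle-\rho\operatorname{tr}S-k\log(1/\rho)\ge\langle S,\Pi^*\rangle-k-k\log(2+\operatorname{tr}S).$$

**Step 6: Telescoping.** Because $\Pi^*u_t=u_t$,
$$\|\Pi^*z_t\|^2\ge2\langle z_t,u_t\rangle-\|u_t\|^2=\|p_t\|^2+2\langle q_t,u_t\rangle-\|p_t-u_t\|^2 .$$
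With (13), this gives $\Gamma_t\le\|\Pi^*z_t\|^2-\Phi(S_{t+1})+\Phi(S_t)$. Summing over $t$,
$$\sum_t\Gamma_t\le\langle S,\Pi^*\rangle-\Phi(S)+\Phi(0),$$
and Step 5 finishes the proof. ∎

### 4.7 Main theorem

**Theorem 1 (Cumulative Error of Backfill-PCA).** Suppose Assumptions 1–3 and condition (2) hold, and let $\Lambda=\log\bigl(9dT(1+B^2/\varepsilon^2)\bigr)$. Against every adaptive adversary, Algorithm 1 satisfies
$$\mathbb E\sum_{t=1}^T\min\{\|p_t-v_t\|^2,\varepsilon^2\}\le C\kappa^4\left[\frac{\sigma^2\ell T}{n}+\varepsilon^2k\Bigl(1+\frac dn\Bigr)\Lambda+\mathbb E\sum_{t=1}^T\|v_t-u_t\|^2\right]. \tag{14}$$
The same bound holds with $D_t$ in place of $\|p_t-v_t\|$.

*Proof.* **Step 1: Total progress.** The weight rule gives $\omega_t\|q_t\|^2\le1$ and $\omega_t\|p_t\|^2\le B^2/\varepsilon^2$. Hence $\operatorname{tr}S_{T+1}\le T(1+B^2/\varepsilon^2)$. Lemma 4 then yields $\sum_t\omega_t\Gamma_t\le k\Lambda$ almost surely.

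**Step 2: Error of the subspaces.** Each $\omega_t\Gamma_t$ is bounded. Taking expectations and applying Lemma 3 in each round,
$$\mathbb E\sum_t\min\{D_t^2,\varepsilon^2\}\le200\kappa^2\Bigl[b\varepsilon^2k\Lambda+230\kappa^2\Bigl(TN+\mathbb E\sum_t\beta_t^2\Bigr)\Bigr].$$
By (2), $TN\le\sigma^2\ell T/n+\varepsilon^2$. Substituting the value of $b$ proves the claim for $D_t$.

**Step 3: Error of the outputs.** By Lemma 2 and Jensen's inequality, the conditional mean of $\min\{\|p_t-v_t\|^2,\varepsilon^2\}$ is at most $3\min\{D_t^2,\varepsilon^2\}+8N$. Summing proves (14). ∎

Take $\kappa=\mathcal O(1)$, $\ell=\lceil24\kappa^2k\rceil$ and $m\le d$. The first term in (14) is $\mathcal O(\sigma^2kT/m)$, the error of a learner who is told the subspace. The second is $\widetilde{\mathcal O}(\varepsilon^2dk/m)$, the cost of learning it. In the models of Lemma 1, the sample requirement is $m\gtrsim k+\log(2+TB/\varepsilon)$.

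### 4.8 Corollaries

**Corollary 1 (Mistake Bound).** If $\sigma=0$ and $u_t=v_t$, the expected number of clients with $\|p_t-v_t\|>\varepsilon$ is at most $C\kappa^4k(1+d/n)\Lambda$.

*Proof.* Each such client contributes $\varepsilon^2$ to the left side of (14). ∎

**Corollary 2 (Transfer to a New Client).** Suppose clients are drawn independently from any fixed distribution. Choose $I$ uniformly from $\{1,\dots,T\}$. A new client from that distribution who minimizes an $n$-sample empirical loss over $U_I\cap K$ has expected clipped error at most $1/T$ times the right side of (14).

*Proof.* Client $t$ is independent of $U_t$. Given $I=t$, the new client's error has the same law as that of client $t$. ∎

Under an incoherence condition, the final state also yields one $k$-dimensional subspace that serves every client.

**Corollary 3 (Recovery without a Condition Number).** Let $\sigma=0$, and let $V=[v_1,\dots,v_T]$ be a fixed matrix of rank $k$ with $v_t^\top(VV^\top)^\dagger v_t\le\mu k/T$ for all $t$. Let $\widehat U$ be the span of the top $k$ eigenvectors of $S_{T+1}$. If $T\ge C\kappa^6\mu k^2(1+d/n)\Lambda$, then with probability at least $9/10$,
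$$\sum_t\operatorname{dist}(v_t,\widehat U)^2\le CbT\varepsilon^2 .$$

*Proof.* **Step 1: Most rounds have large weight.** Call a round *clean* if $\tau_t^2\le2\varepsilon^2$ and $\omega_t>0$. Here $N\le\varepsilon^2/T$. By Lemma 2, (6), (7) and Markov's inequality, round $t$ is unclean with conditional probability at most
$$9\kappa^2\min\{D_t^2,\varepsilon^2\}/\varepsilon^2+1/T .$$
By Theorem 1, the expected number of unclean rounds is at most $C\kappa^6k(1+d/n)\Lambda$. With probability at least $19/20$, their leverage scores therefore sum to at most $\frac12$. In that case $\sum_{t\text{ clean}}v_tv_t^\top\succeq\frac12VV^\top$.

**Step 2: The weighted uploads are accurate.** Let $\Xi=\sum_t\omega_t\|z_t-v_t\|^2$. Each summand is at most $2+2\|p_t-v_t\|^2/(b\tau_t^2)$. Lemma 2 gives $\mathbb E[D_t^2/\tau_t^2]\le18\kappa$, and $p_t$ and $\tau_t$ are conditionally independent. Hence $\mathbb E\,\Xi\le8T$, and $\Xi\le160T$ with probability at least $19/20$.

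**Step 3: Combining the two events.** The subspace $\widehat U$ minimizes $\sum_t\omega_t\operatorname{dist}(z_t,\cdot)^2$ among $k$-dimensional subspaces, so this minimum is at most $\Xi$. Thus $\sum_t\omega_t\operatorname{dist}(v_t,\widehat U)^2\le4\Xi$. Clean rounds have $\omega_t\ge1/(2b\varepsilon^2)$, and Step 1 gives
$$\sum_t\operatorname{dist}(v_t,\widehat U)^2\le16b\varepsilon^2\,\Xi .\qquad ∎$$

Since $\varepsilon$ can be reduced at logarithmic cost, Corollary 3 removes the dependence on $\kappa_V$ asked about in [6]. It uses the standard leverage-score form of incoherence, which is stronger than the form in [6] when $V$ is ill-conditioned. We do not claim that its factor $k^2$ is optimal.

### 4.9 Lower bound

The hard instances are Gaussian least-squares problems, with
$$a\sim\mathcal N(0,I),\qquad y=\langle a,v_t\rangle+\mathcal N(0,\sigma^2),\qquad f=\tfrac12(\langle a,x\rangle-y)^2 .$$
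They satisfy Assumptions 1 and 2 with $\kappa=\sqrt2$. They satisfy Assumption 3 once $n\ge C(\ell+\log(1/\delta))$, by concentration of Gaussian sample covariances [23].

**Theorem 2 (Lower Bound).** Let $k\le m\le d/2$, $\varepsilon>0$ and $0\le\sigma\le\varepsilon\le B/450$. Set
$$J=1+\left\lfloor\frac{2\log\bigl(B/(450\varepsilon)\bigr)}{\log\bigl(1+(150\varepsilon/\sigma)^2\bigr)}\right\rfloor,$$
with $J=1$ if $\sigma=0$. Consider any learner whose output $\hat x_t$ depends on the samples of clients $1,\dots,t$ and on private randomness. There is a fixed sequence $v_1,\dots,v_T\in K$ of rank at most $k$ for which
$$\mathbb E\sum_{t=1}^T\min\{\|\hat x_t-v_t\|^2,\varepsilon^2\}\ge c\left(\frac{\sigma^2kT}{m}+\varepsilon^2\min\Bigl\{T,\frac{dkJ}{m}\Bigr\}\right).$$

*Proof.* It suffices to force each term separately with a random sequence. Averaging then gives a fixed one.

**Step 1: A Gaussian posterior bound.** Suppose that, given the data, $\theta\in\mathbb R^r$ is Gaussian with precision $P+P'$. Assume $P,P'\succeq0$, $\operatorname{rank}P'\le r/2$ and $\mathbb E\operatorname{tr}P\le\rho r^2$. We claim that every estimator satisfies
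$$\mathbb P\bigl(\|\hat\theta-\theta\|\le1/(150\sqrt\rho)\bigr)\le\tfrac14. \tag{15}$$

With probability at least $7/8$, we have $\operatorname{tr}P\le8\rho r^2$. Then at most $r/4$ eigenvalues of $P$ exceed $32\rho r$. So the quadratic form of $P+P'$ is at most $32\rho r$ on the unit sphere of some subspace of dimension $j\ge r/4$.

Condition also on the component of $\theta$ orthogonal to this subspace. The remaining component is Gaussian with covariance at least $I/(32\rho r)$. By Anderson's inequality, a ball has the greatest Gaussian mass when centered at the mean. The conditional probability in (15) is therefore at most
$$\mathbb P\Bigl(\chi_j^2\le\tfrac{128}{22500}\,j\Bigr)\le\Bigl(\tfrac{128\,\mathrm e}{22500}\Bigr)^{j/2}\le\tfrac18,$$
by the Chernoff bound. This proves (15).

**Step 2: The cost of the representation.** Use $k$ blocks, each with its own independent direction $\theta\sim\mathcal N(0,I_d/d)$. A block has $J$ phases of $\lfloor d/(2m)\rfloor$ clients. In phase $j$, all clients have $v_t=c_j\theta$, where
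$$c_j=150\varepsilon\sqrt{\rho_j},\qquad\rho_j=1+\sum_{i<j}c_i^2/\sigma^2 .$$
Thus $\rho_j=(1+(150\varepsilon/\sigma)^2)^{j-1}$, and the definition of $J$ ensures $3c_j\le B$.

Let $A_i$ be the covariate matrix of phase $i$, which has at most $d/2$ rows. During phase $j$, the posterior precision of $\theta$ is $P+P'$, where
$$P=dI+\sigma^{-2}\sum_{i<j}c_i^2A_i^\top A_i$$
and the current phase contributes $P'$, of rank at most $d/2$. Since $\mathbb E\operatorname{tr}P\le\rho_jd^2$, (15) gives $\|\hat x_t-v_t\|>\varepsilon$ with probability at least $3/4$.

If $\sigma=0$, there is only the first phase. Given the covariates, the component of $\theta$ in their kernel keeps its prior law. The last part of Step 1 applies to that kernel.

To enforce $v_t\in K$, replace a block by zero vectors when $\|\theta\|>3$. This happens with probability at most $1/9$, and earlier blocks are independent of $\theta$. Each client still has error above $\varepsilon$ with probability at least $1/2$. Truncating the sequence, or padding it with zeros, gives the second term.

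**Step 3: The cost of the local models.** For $\sigma>0$, draw the $v_t$ independently from $\mathcal N(0,(\sigma^2/m)I_k)$ on the first $k$ coordinates. The posterior precision of $v_t$ has expected trace $2km/\sigma^2$. Apply (15) with $r=k$, $P'=0$ and $\rho=2m/(k\sigma^2)$.

As before, replace $v_t$ by zero when $\|v_t\|>3\sigma\sqrt{k/m}$. With probability at least $1/2$, the squared error exceeds $\sigma^2k/(45000m)$, which is below $\varepsilon^2$. This gives the first term. ∎

For bounded $\kappa$ and $T\ge dkJ/m$, Theorems 1 and 2 differ only by the factor $\Lambda/J$ in the second term. This factor is bounded when $\varepsilon=\sigma$ and $B/\sigma\ge(dT)^{c}$. The logarithm in Theorem 1 therefore cannot be removed in general.

## 5 Conclusion

A shared linear representation can be learned efficiently, in one pass and at the parameter-counting rate, from clients that each hold far fewer than $d$ samples. This requires no task diversity, no common covariance and no linear model. Optimizing in the active subspace makes each backfilled residual correlated with what the subspace misses, and the full-dimensional state accumulates these signals across subspace changes.

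Three limitations remain. The working dimension is $\mathcal O(\kappa^2k)$ rather than $k$. The powers of the curvature ratio $\kappa$ are not optimized. The server uses memory quadratic in $d$, and we do not know whether nearly linear memory suffices for the same guarantee.
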